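\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Bern}{Bern}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\muz}{\mu_{\mathrm{zCDP}}}

\title{Maximal R\'enyi Conditions and Optimal Conversions\\ for Gaussian Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mechanism satisfying $\mu$-Gaussian differential privacy (GDP) has R\'enyi divergence at most $\eta\mu^2/2$ at every order $\eta$, but these bounds do not imply $\mu$-GDP. Chen, Pandey and Awan recently found the smallest GDP parameter $\muz(\rho)$ implied by the linear bounds $\rho\eta$ of zero-concentrated differential privacy (zCDP). In this paper, we determine how far their hypothesis can be weakened and extend their sharp conversion beyond linear bounds. We prove that a mechanism is $\mu$-GDP if and only if, at every order $\eta\ge1/2$, its binary tests have R\'enyi divergence at most $E_\mu(\eta)$, the largest value attained by a Gaussian threshold test. For $\mu=\muz(\rho)$, the zCDP bounds can therefore be replaced by a Kullback--Leibler bound $\rho$ and the strictly larger bounds $E_\mu(\eta)$, whose limiting slope $\mu^2/2$ is optimal and is up to four times $\rho$. We also show that $E_\mu(\eta)/\eta$ is strictly increasing. This gives the sharp GDP parameter for every R\'enyi profile $\eps$ with $\eps(\eta)/\eta$ nonincreasing, including $(\xi,\rho)$-zCDP. Retaining the orders in $[1/2,1)$ reduces the worst round-trip loss from $2$ to $\sqrt2$, and we obtain an asymptotically optimal GDP guarantee for groups under zCDP.
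\end{abstract}

\noindent\textbf{Keywords:} R\'enyi divergence, hypothesis testing, concentrated differential privacy, randomized response, group privacy.

\section{Introduction}

Differential privacy (DP) protects an individual by asking that the distribution of a released output change little when that individual's data change \cite{dmns}. R\'enyi differential privacy (RDP) and zero-concentrated differential privacy (zCDP) measure the change by R\'enyi divergences, which are easy to track through a long computation \cite{bs,mironov}. Gaussian differential privacy (GDP) compares the change with a shift of a standard Gaussian by $\mu$, which directly bounds the power of any attacker's test \cite{drs}. An analyst who computes in the first language and reports in the second needs a conversion between them.

One direction is standard, since $\mu$-GDP bounds the R\'enyi divergence of order $\eta$ by $\eta\mu^2/2$. For the other direction, Chen, Pandey and Awan \cite{cpa} proved that the zCDP bounds $\rho\eta$, $\eta>1$, imply GDP with parameter
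\begin{equation}\label{eq:cpa}
\muz(\rho)=2\Phi^{-1}(\sigma(t_\rho)),\qquad t_\rho\tanh(t_\rho/2)=\rho,
\end{equation}
where $\Phi$ is the standard normal distribution function and $\sigma(t)=(1+e^{-t})^{-1}$. Randomized response shows that this parameter cannot be lowered for the class of all $\rho$-zCDP mechanisms.

However, randomized response meets the zCDP bound only in the limit $\eta\downarrow1$, so it does not show that the bounds at higher orders are needed. The ratio of $\muz(\rho)^2/2$ to $\rho$ lies between $\pi/2$ and $4$, which leaves a wide gap between the R\'enyi bounds known to be sufficient for GDP and those known to be necessary. Moreover, \eqref{eq:cpa} applies only to linear bounds, and \cite[Section~4]{cpa} asks which conditions can be added to a bound at a single order to obtain GDP.

\subsection{Our results}

In this paper, we find R\'enyi conditions for GDP that cannot be relaxed, and we use them to derive sharp conversions for a class of profiles that contains zCDP. Our results are the following.

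\paragraph{An exact characterization.}
For $\mu>0$ and $\eta\ge1/2$, let
\[
E_\mu(\eta)=\max_{\tau\in\mathbb R}D_\eta\bigl(\Bern(\Phi(\tau-\mu/2))\,\big\|\,\Bern(\Phi(\tau+\mu/2))\bigr).
\]
A mechanism is $\mu$-GDP if and only if all of its binary tests satisfy the R\'enyi bounds $E_\mu(\eta)$ (Theorem~\ref{thm:char}). The proof matches each order $\eta\ge1/2$ with exactly one symmetric pair of points on the Gaussian trade-off curve.

\paragraph{The same guarantee from weaker hypotheses.}
Given a bound at any one order, we identify maximal bounds at higher orders under which the GDP parameter is that of randomized response (Theorem~\ref{thm:max}). In particular, the guarantee $\mu=\muz(\rho)$ holds as soon as the Kullback--Leibler (KL) divergence is at most $\rho$ and
\begin{equation}\label{eq:explicit}
D_\eta\le\max\Bigl\{\rho\eta,\ \frac{\eta\mu^2}{2}-\frac{\log\bigl(2+\sqrt{2\pi}\,(\eta-1)\mu\bigr)}{\eta-1}\Bigr\}\qquad\text{for all }\eta>1.
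\end{equation}
At high orders, the gap between sufficient and necessary bounds thus shrinks from a constant factor to an additive $O(\log\eta/\eta)$.

\paragraph{Optimal conversion for star-shaped profiles.}
Suppose that $D_\eta\le\eps(\eta)$, where $\eps(\eta)/\eta$ is nonincreasing. We prove that randomized response is always the worst case for GDP (Theorem~\ref{thm:star}). This contains \eqref{eq:cpa} and the pure DP conversion, and it gives the sharp conversion from $(\xi,\rho)$-zCDP. If $D_\eta\le\rho\eta$ for all $\eta\ge1/2$, the sharp parameter has the closed form
\[
2\Phi^{-1}\Bigl(\tfrac12+\tfrac12\sqrt{1-e^{-\rho/2}}\Bigr)<2\sqrt\rho ,
\]
whereas the best constant multiple of $\sqrt\rho$ under zCDP is $\sqrt{8\rho}$.

\paragraph{Unequal errors and group privacy.}
For the same profiles, the GDP parameter needed to control a test does not increase as its two errors become more unequal (Theorem~\ref{thm:local}). For $\rho$-zCDP and groups of size $k$, this strictly improves the guarantee $k\muz(\rho)$ of \cite{cpa} for every $k\ge2$, and it attains the optimal asymptotic value $(1+o(1))k\sqrt{2\rho}$.

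\begin{remark}
At $\rho=1$, the parameter in \eqref{eq:cpa} is about $1.86$. At order $10$, zCDP requires a divergence of at most $10$, while \eqref{eq:explicit} allows more than $16.8$ with the same conclusion. No mechanism with this GDP parameter exceeds $17.4$.
\end{remark}

\subsection{Related work}

The closest work is \cite{cpa}. We use its log-odds coordinates and its reduction to Bernoulli pairs, and one of its lemmas enters the proof of Theorem~\ref{thm:shape}. Its proof evaluates each Bernoulli pair at an order chosen to simplify the divergence. We instead use the order at which the pair maximizes the divergence along the Gaussian trade-off curve, which makes the resulting conditions maximal. The sharp conversion from pure DP appears in \cite[Lemma~2]{ar}. Zhang \cite{zhang} proves a related sharp comparison between sub-Gaussian and Gaussian variables in convex order.

The largest R\'enyi divergence attained by a binary test is called the $2$-cut in \cite{bbghs} and the test-measured divergence in \cite{mh}. Conversions from RDP to testing errors are developed in \cite{bbghs,alcks,zdw}. Riess et al.\ \cite{riess} prove that intersecting the single-order testing regions over $\eta\ge1/2$ gives the optimal trade-off curve for any profile, and they observe that different orders are tangent to that curve at different points. Their curve determines the optimal GDP parameter implicitly, through an optimization over testing levels and orders. Theorem~\ref{thm:star} solves the optimization over levels for star-shaped profiles. Theorem~\ref{thm:char} addresses the inverse problem, by exhibiting a profile whose optimal curve is exactly Gaussian.

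Maximizing a divergence over thresholds is a classical quantization problem \cite{pt}. The use of log-concavity to prove uniqueness of a stationary quantizer is also classical \cite{trushkin}, and our proof of Proposition~\ref{prop:threshold} adapts that idea.

\section{Privacy definitions and threshold tests}

A mechanism $M$ assigns a probability distribution $M(x)$ to each dataset $x$, and $\sim$ is a symmetric neighboring relation. We write $P=M(x)$ and $Q=M(x')$ for an ordered neighboring pair, $\varphi=\Phi'$, and
\[
g(s)=\Phi^{-1}(\sigma(s)),\qquad h(s)=\log\cosh(s/2).
\]
The function $g$ is odd with $g'>0$, and $h$ is even with $h''>0$.

\subsection{Privacy guarantees}

For $\eta\ge1/2$ with $\eta\ne1$ and a dominating measure $\nu$, let
\[
D_\eta(P\|Q)=\frac1{\eta-1}\log\int\Bigl(\frac{dP}{d\nu}\Bigr)^{\eta}\Bigl(\frac{dQ}{d\nu}\Bigr)^{1-\eta}d\nu ,
\]
and let $D_1$ be the KL divergence. This quantity is nondecreasing in $\eta$, does not increase under post-processing, and equals $\eta\mu^2/2$ for $N(0,1)$ and $N(\mu,1)$ \cite{veh}. Put $d_\eta(p\|q)=D_\eta(\Bern(p)\|\Bern(q))$. A test is a measurable function $\phi$ with values in $[0,1]$, and the \emph{binary divergence} is
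\[
\overline D_\eta(P\|Q)=\sup_\phi d_\eta(\EE_P\phi\,\|\,\EE_Q\phi)\le D_\eta(P\|Q).
\]

\begin{definition}[R\'enyi profile]
A profile is a function $\eps:[1/2,\infty)\to(0,\infty]$ that is finite somewhere. A mechanism is $\eps$-RDP if $D_\eta(P\|Q)\le\eps(\eta)$ for all $\eta\ge1/2$ and all neighboring pairs. The profile is \emph{star-shaped} if $\eps(\eta)/\eta$ is nonincreasing.
\end{definition}

An infinite value means that the order is unconstrained. For $\xi,\rho\ge0$ with $\xi+\rho>0$, the guarantee $(\xi,\rho)$-zCDP of \cite{bs} is the star-shaped profile equal to $\xi+\rho\eta$ for $\eta\ge1$ and to $\infty$ for $\eta<1$. The cases $\xi=0$ and $\rho=0$ are $\rho$-zCDP and pure $\xi$-DP. Sums and minima of star-shaped profiles are star-shaped.

\begin{definition}[Gaussian DP \cite{drs}]
A mechanism is $\mu$-GDP if $\EE_Q\phi\le\Phi(\Phi^{-1}(\EE_P\phi)+\mu)$ for all tests $\phi$ and all neighboring pairs.
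\end{definition}

It suffices to check this when the type I error $p=\EE_P\phi$ and the power $q=\EE_Q\phi$ lie in $(0,1)$, because we may replace $\phi$ by $(1-s)\phi+s/2$ and let $s\downarrow0$. The condition then reads $\Phi^{-1}(q)-\Phi^{-1}(p)\le\mu$.

\subsection{Randomized response and Gaussian thresholds}

We regard a pair of Bernoulli distributions as a mechanism on two neighboring inputs. Randomized response $\mathrm{RR}_t$, $t\ge0$, is the pair $\Bern(\sigma(-t))$, $\Bern(\sigma(t))$. The test that returns the output shows that it is not $\mu$-GDP for any $\mu<2g(t)$. In either direction, its divergence is
\begin{equation}\label{eq:rr}
r_\eta(t)=\frac{h((2\eta-1)t)-h(t)}{\eta-1},\qquad r_1(t)=t\tanh(t/2).
\end{equation}

Now test $N(0,1)$ against $N(\mu,1)$ by rejecting above $\mu/2-\tau$. The type I error and power are $p_\tau=\Phi(\tau-\mu/2)$ and $q_\tau=\Phi(\tau+\mu/2)$. Define
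\[
\Delta_\mu(\tau,\eta)=d_\eta(p_\tau\|q_\tau),\qquad E_\mu(\eta)=\sup_{\tau\in\mathbb R}\Delta_\mu(\tau,\eta).
\]
Exchanging the two outputs gives $d_\eta(q_\tau\|p_\tau)=\Delta_\mu(-\tau,\eta)$. If $\mu=2g(t)$, then the pair at $\tau=0$ is $\mathrm{RR}_t$, so $\Delta_\mu(0,\eta)=r_\eta(t)$.

\begin{proposition}[Matching thresholds with orders]\label{prop:threshold}
Fix $\mu>0$. There is a smooth, strictly increasing bijection $\eta\mapsto\tau(\eta)$ from $[1/2,\infty)$ onto $[0,\infty)$ such that $\Delta_\mu(\cdot,\eta)$ is strictly increasing on $(-\infty,\tau(\eta)]$ and strictly decreasing on $[\tau(\eta),\infty)$. Moreover, $\Delta_\mu(\tau,\eta)\to0$ as $|\tau|\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:threshold}. We write $\eta(\tau)$ for the inverse bijection and suppress the dependence on $\mu$.

\section{Sharp conversions and their properties}

This section first characterizes GDP and derives the maximal R\'enyi conditions. It then gives the conversion for star-shaped profiles and its consequences. Complete proofs are in the appendices.

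\subsection{The maximal R\'enyi conditions for GDP}

\begin{theorem}[R\'enyi characterization of GDP]\label{thm:char}
Let $\mu>0$. A mechanism is $\mu$-GDP if and only if
\[
\overline D_\eta(P\|Q)\le E_\mu(\eta)
\]
for all $\eta\ge1/2$ and all neighboring pairs. In particular, every $E_\mu$-RDP mechanism is $\mu$-GDP.
\end{theorem}

\begin{proof}[Proof sketch]
A test that violates $\mu$-GDP is, up to symmetry, strictly better than a Gaussian threshold test with $\tau\ge0$. That threshold test already attains $E_\mu$ at order $\eta(\tau)$, so the violating test exceeds $E_\mu$ there (Appendix~\ref{app:complete}).
\end{proof}

An accountant may supply no bounds below some order $\eta_0$, as zCDP does with $\eta_0=1$. The next theorem covers this situation. Given $\mu=2g(t)>0$ and $\eta_0\ge1/2$, Proposition~\ref{prop:threshold} shows that
\begin{equation}\label{eq:taubar}
\{\tau:\Delta_\mu(\tau,\eta_0)\ge r_{\eta_0}(t)\}=[0,\bar\tau]
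\end{equation}
for some finite $\bar\tau\ge\tau(\eta_0)$. Put $\eta_1=\eta(\bar\tau)$. Then $\eta_1\ge\eta_0$, with equality only for $\eta_0=1/2$.

\begin{theorem}[Maximal sufficient conditions]\label{thm:max}
Let $t>0$, $\mu=2\Phi^{-1}(\sigma(t))$, and $\eta_0\ge1/2$. A mechanism is $\mu$-GDP if every neighboring pair satisfies
\begin{enumerate}
\item[(a)] $D_{\eta_0}(P\|Q)\le r_{\eta_0}(t)$, and
\item[(b)] $D_\eta(P\|Q)\le E_\mu(\eta)$ for all $\eta\ge\eta_1$.
\end{enumerate}
The statement becomes false if any positive constant is added to the bound in (b) on any interval of positive length in $[\eta_1,\infty)$. For $\eta_0>1/2$, it also becomes false if any positive constant is added to the bound in (a).
\end{theorem}

\begin{proof}[Proof sketch]
Condition (a) controls the thresholds in $[0,\bar\tau]$, and condition (b) controls each remaining threshold through its own order. For maximality, we slightly separate the Bernoulli pair that meets only the relaxed constraint (Appendix~\ref{app:complete}).
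\end{proof}

For $\eta_0=1/2$, the two conditions together are exactly $E_\mu$-RDP. For general $\eta_0$, the theorem answers the question of \cite[Section~4]{cpa}: condition (b) can be added to a bound at a single order to obtain GDP, and it cannot be relaxed on any interval without losing the parameter $\mu$. To compare these conditions with zCDP, we need the shape of $E_\mu$.

\begin{theorem}[Shape of the maximal profile]\label{thm:shape}
For every $\mu>0$, the ratio $E_\mu(\eta)/\eta$ is strictly increasing on $[1/2,\infty)$ and tends to $\mu^2/2$. For $\eta>1$,
\begin{equation}\label{eq:Ebounds}
\frac{\eta\mu^2}2-\frac{\log\bigl(2+\sqrt{2\pi}\,(\eta-1)\mu\bigr)}{\eta-1}\le E_\mu(\eta)\le\frac{\eta\mu^2}2 .
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
In log-odds coordinates, $\Delta_\mu/\eta$ is a multiple of a second divided difference of $h$. We prove a comparison for these divided differences which shows that, for $\eta>1/2$, the derivative in $\eta$ is positive wherever the derivative in $\tau$ vanishes (Appendix~\ref{app:shape}).
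\end{proof}

\begin{corollary}[Relaxing zCDP at no cost]\label{cor:relax}
Let $\rho>0$ and $\mu=\muz(\rho)$. Then $E_\mu(\eta)>\rho\eta$ for every $\eta\ge1$, and a mechanism is $\mu$-GDP if every neighboring pair satisfies
\begin{equation}\label{eq:relaxed}
D_1(P\|Q)\le\rho\qquad\text{and}\qquad D_\eta(P\|Q)\le E_\mu(\eta)\quad\text{for all }\eta>1.
\end{equation}
The second condition follows from \eqref{eq:explicit}. There are mechanisms satisfying \eqref{eq:relaxed} whose smallest zCDP parameter is arbitrarily close to $\mu^2/2$.
\end{corollary}

Thus \eqref{eq:relaxed} gives the conclusion of \cite[Theorem~6]{cpa} for a strictly larger class of mechanisms. For the mechanisms in the last assertion, converting the smallest zCDP parameter gives nearly $\muz(\mu^2/2)$. By \cite[Theorem~7]{cpa}, this exceeds $\mu$ by a factor between $\sqrt{\pi/2}$ and $2$.

\subsection{The sharp conversion for star-shaped profiles}

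For each $\eta\ge1/2$, the map $r_\eta$ is an increasing bijection of $[0,\infty)$ (Appendix~\ref{app:bernoulli}). We set $r_\eta^{-1}(\infty)=\infty$.

\begin{theorem}[Sharp RDP-to-GDP conversion]\label{thm:star}
For a star-shaped profile $\eps$, define
\[
\mu^*(\eps)=2\Phi^{-1}(\sigma(t_\eps)),\qquad t_\eps=\inf_{\eta\ge1/2}r_\eta^{-1}(\eps(\eta)).
\]
Every $\eps$-RDP mechanism is $\mu^*(\eps)$-GDP. The mechanism $\mathrm{RR}_{t_\eps}$ is $\eps$-RDP and admits no smaller GDP parameter.
\end{theorem}

\begin{proof}[Proof sketch]
For $t>t_\eps$, some order $\eta_0$ satisfies condition (a) of Theorem~\ref{thm:max}. Since $\eps(\eta)/\eta$ does not increase and $E_\mu(\eta)/\eta$ increases, condition (b) holds as well (Appendix~\ref{app:conv}).
\end{proof}

Some assumption on the profile is necessary. For example, bounds $\rho\eta$ imposed only for $1\le\eta\le\omega$ give a finite $t_\eps$. They give no finite GDP parameter, because $\Delta_\mu(\pm\tau,\omega)\to0$ as $\tau\to\infty$ for every $\mu$.

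\begin{corollary}[Affine and linear profiles]\label{cor:examples}
\leavevmode
\begin{enumerate}
\item The sharp GDP parameter for $(\xi,\rho)$-zCDP is
\[
2\Phi^{-1}\Bigl(\sigma\Bigl(\inf_{\eta\ge1}r_\eta^{-1}(\xi+\rho\eta)\Bigr)\Bigr).
\]
With $t=t_{\xi+\rho}$ as in \eqref{eq:cpa}, it equals $\muz(\xi+\rho)$ if $\rho/(\xi+\rho)\ge t/\sinh t$, and it is strictly smaller otherwise. For $\rho=0$, it equals $2\Phi^{-1}(\sigma(\xi))$.
\item For $\rho>0$, the sharp GDP parameter implied by $D_\eta\le\rho\eta$ for all $\eta\ge1/2$ is
\[
\widetilde\mu(\rho)=2\Phi^{-1}\Bigl(\tfrac12+\tfrac12\sqrt{1-e^{-\rho/2}}\Bigr)<\muz(\rho).
\]
It satisfies $\sqrt{\pi\rho}<\widetilde\mu(\rho)<2\sqrt\rho$, and both constants are optimal.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof sketch]
The map $\eta\mapsto r_\eta(t)$ is concave, so we compare the two profiles with its tangents at $\eta=1$ and $\eta=1/2$ (Appendix~\ref{app:conv}).
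\end{proof}

Each neighboring pair of a $\mu$-GDP mechanism is a post-processing of $N(0,1)$ and $N(\mu,1)$ by Blackwell's theorem \cite{drs}. The second part therefore gives
\[
\mu\text{-GDP}\ \implies\ D_\eta\le\eta\mu^2/2\ \text{ for all }\eta\ge1/2\ \implies\ \sqrt2\,\mu\text{-GDP}.
\]
The factor $\sqrt2$ is optimal. If the orders below one are discarded, the optimal factor is $2$ \cite{cpa}.

\subsection{Unequal errors and group privacy}

Call an interval $[\theta,\theta']\subset\mathbb R$ \emph{admissible} for $\eps$ if the pair $\Bern(\Phi(\theta))$, $\Bern(\Phi(\theta'))$ is $\eps$-RDP. Let $\gamma_\eps(\tau)$ be the supremum of the lengths of admissible intervals with midpoint $\tau$. By data processing, a test on an $\eps$-RDP mechanism with $0<p<q<1$ satisfies
\[
\Phi^{-1}(q)-\Phi^{-1}(p)\le\gamma_\eps\Bigl(\frac{\Phi^{-1}(p)+\Phi^{-1}(q)}2\Bigr).
\]
Thus $\gamma_\eps$ is a local GDP parameter, and $\tau=0$ corresponds to equal type I and type II errors. It describes the optimal trade-off curve of \cite{riess} in Gaussian quantile coordinates.

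\begin{theorem}[Shape of the local GDP parameter]\label{thm:local}
Let $\eps$ be star-shaped and let $\rho_\infty=\lim_{\eta\to\infty}\eps(\eta)/\eta$. Then $\gamma_\eps$ is even and is nonincreasing on $[0,\infty)$, with
\[
\gamma_\eps(0)=\mu^*(\eps),\qquad\lim_{\tau\to\infty}\gamma_\eps(\tau)=\sqrt{2\rho_\infty}.
\]
For the $\rho$-zCDP profile, $\gamma_\eps(\tau)<\muz(\rho)$ whenever $\tau\ne0$.
\end{theorem}

\begin{corollary}[Group privacy]\label{cor:group}
Let $\rho>0$ and let $\eps$ be the $\rho$-zCDP profile. For datasets joined by a chain of $k$ neighboring pairs, every $\rho$-zCDP mechanism satisfies GDP with parameter
\[
\mu_k=\sum_{j=0}^{k-1}\gamma_\eps\bigl(j\sqrt{\rho/2}\bigr).
\]
We have $\mu_k<k\muz(\rho)$ for every $k\ge2$, and $\mu_k/k\to\sqrt{2\rho}$. No parameter below $k\sqrt{2\rho}$ is valid for all such mechanisms.
\end{corollary}

\begin{proof}[Proof sketch]
By Theorem~\ref{thm:shape}, an interval that violates a star-shaped profile still violates it when moved away from zero. This gives Theorem~\ref{thm:local}. Along a long extremal chain of datasets, most steps occur far from zero, which gives the corollary (Appendix~\ref{app:conv}).
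\end{proof}

\section{Discussion}

We characterized GDP by binary R\'enyi divergences and found R\'enyi conditions for GDP that cannot be relaxed. They show that the loss in the conversion from zCDP is a low-order effect, since at high orders almost the whole Gaussian budget $\eta\mu^2/2$ is allowed. They also show that randomized response is extremal for every star-shaped profile.

Maximality in Theorem~\ref{thm:max} does not make its conditions necessary for an individual mechanism. The necessary and sufficient condition is the one in Theorem~\ref{thm:char}, which uses the binary divergence. We do not give an explicit sharp parameter for every profile that is not star-shaped. The bound in Corollary~\ref{cor:group} is optimal at $k=1$ and to leading order as $k\to\infty$, and we leave open the exact value at intermediate group sizes.

\appendix

\section{Proofs of the characterization and the maximal conditions}

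\subsection{Bernoulli divergences in log-odds coordinates}\label{app:bernoulli}

For a smooth function $F$, we use the divided differences
\[
F[a,b]=\frac{F(b)-F(a)}{b-a},\qquad F[a,b,c]=\frac{F[a,c]-F[a,b]}{c-b}.
\]
They are symmetric in their arguments and extend smoothly to repeated arguments, with $\partial_aF[a,b]=F[a,a,b]$. Since $h''>0$, we always have $h'[a,b]>0$.

\begin{lemma}\label{lem:logodds}
For $u<v$ and $\eta\ge1/2$, let $K=d_\eta(\sigma(u)\|\sigma(v))/\eta$ and $z=\eta u+(1-\eta)v$. Then $K=(v-u)^2h[u,v,z]$ is smooth in $(u,v,\eta)$, and
\begin{gather}
\partial_uK=-(v-u)\,h'[z,u],\qquad\partial_vK=(v-u)\,h'[z,v],\label{eq:Kuv}\\
\partial_\eta K=(v-u)^2\bigl(h[z,z,u]-h[z,z,v]\bigr).\label{eq:Keta}
\end{gather}
In particular, both $d_\eta(p\|q)$ and $d_\eta(q\|p)$ strictly increase when the interval $[p,q]\subset(0,1)$ is strictly enlarged.
\end{lemma}

\begin{proof}
As in \cite{cpa}, the identity $\sigma(\pm s)=e^{\pm s/2}/(2\cosh(s/2))$ gives
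\begin{equation}\label{eq:logodds}
\eta(\eta-1)K=h(z)-\eta h(u)-(1-\eta)h(v).
\end{equation}
The right side is the error at $z$ of the linear interpolant of $h$ through $u$ and $v$, so it equals $(z-u)(z-v)h[u,v,z]$. Since $z-u=(1-\eta)(v-u)$ and $z-v=-\eta(v-u)$, the formula for $K$ follows for $\eta\ne1$. Differentiating \eqref{eq:logodds} in $u$ and $v$ gives $\eta(h'(z)-h'(u))$ and $(1-\eta)(h'(z)-h'(v))$, which yields \eqref{eq:Kuv}. These formulas extend to $\eta=1$ by continuity. Differentiating $K=(v-u)(h[z,v]-h[z,u])$ with $\partial_\eta z=u-v$ gives \eqref{eq:Keta}. The last assertion follows from \eqref{eq:Kuv} and $d_\eta(q\|p)=d_\eta(1-q\|1-p)$.
\end{proof}

Taking $u=-t$ and $v=t$ gives \eqref{eq:rr} and shows that $r_\eta$ is continuous and strictly increasing. Since $r_\eta(0)=0$ and $r_\eta(t)\ge r_{1/2}(t)=2h(t)\to\infty$, it is a bijection of $[0,\infty)$.

\subsection{The optimal threshold}\label{app:threshold}

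The Mills ratio is
\[
R(y)=\frac{\Phi(-y)}{\varphi(y)}=\int_0^\infty e^{-ys-s^2/2}\,ds .
\]
It is strictly decreasing, and $yR(y)\to1$ as $y\to\infty$. Also $(\log R)''(y)>0$, since this is the variance of the density on $(0,\infty)$ proportional to the integrand.

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Let $\ell(\tau)=\log R(\tau-\mu/2)-\log R(\tau+\mu/2)$. The properties of $R$ give $\ell>0$, $\ell'<0$, and $\ell(\tau)\to0$ as $\tau\to\infty$. Write $p=p_\tau$ and $q=q_\tau$, with primes for derivatives in $\tau$. Then
\[
\frac{p'}{q'}=e^{\mu\tau},\qquad a:=\frac pq=e^{\mu\tau-\ell(-\tau)},\qquad b:=\frac{1-p}{1-q}=e^{\mu\tau+\ell(\tau)} .
\]
For $F=p^\eta q^{1-\eta}+(1-p)^\eta(1-q)^{1-\eta}$, we have
\[
\partial_\tau F=\eta p'(a^{\eta-1}-b^{\eta-1})+(1-\eta)q'(a^\eta-b^\eta)
=\eta(\eta-1)q'\int_a^b(y-e^{\mu\tau})\,y^{\eta-2}\,dy .
\]
The substitution $y=e^{\mu\tau+s}$ gives
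\begin{equation}\label{eq:J}
\partial_\tau\Delta_\mu(\tau,\eta)=\frac{\eta q'e^{\eta\mu\tau}}F\,J(\tau,\eta),\qquad
J(\tau,\eta)=\int_{-\ell(-\tau)}^{\ell(\tau)}(e^s-1)e^{(\eta-1)s}\,ds .
\end{equation}
By smoothness, \eqref{eq:J} also holds at $\eta=1$.

The integrand of $J$ has the sign of $s$. The upper limit is positive, the lower limit is negative, and both have negative derivative in $\tau$. Hence $\partial_\tau J<0$. Since $s(e^s-1)>0$ for $s\ne0$, we also have $\partial_\eta J>0$.

At $\eta=1/2$ the integrand is the odd function $2\sinh(s/2)$, so $J(0,1/2)=0$. Thus $J(0,\eta)\ge0$ for $\eta\ge1/2$. As $\tau\to\infty$, the upper limit tends to zero while the lower limit stays below $-\ell(0)$, so $J(\tau,\eta)<0$ for large $\tau$. Therefore $J(\cdot,\eta)$ has a unique zero $\tau(\eta)\ge0$, where it changes sign from positive to negative.

The implicit function theorem shows that $\tau(\eta)$ is smooth and strictly increasing, and $\tau(1/2)=0$. It is unbounded because $J(\tau,\eta)\to\infty$ as $\eta\to\infty$ for each fixed $\tau$. Together with \eqref{eq:J}, this proves the first assertion.

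For the limit, monotonicity in the order lets us assume $\eta>1$. As $\tau\to-\infty$, both $\log p$ and $\log q$ equal $-\tau^2/2+O(|\tau|)$, so the first term of $F$ tends to $0$ and the second tends to $1$. As $\tau\to\infty$, the same argument applies to $1-p$ and $1-q$.
\end{proof}

In particular, $E_\mu(\eta)=\Delta_\mu(\tau(\eta),\eta)$ is smooth in $\eta$.

\begin{proof}[Proof of \eqref{eq:Ebounds}]
The upper bound is data processing. For the lower bound, take $\tau=(\eta-1/2)\mu$, keep only the second term of $F$, and put $y=(\eta-1)\mu$. Since $R(\eta\mu)\le R(y)$,
\[
(\eta-1)E_\mu(\eta)\ge\eta\log\Phi(-y)-(\eta-1)\log\Phi(-\eta\mu)
\ge\frac{\eta(\eta-1)\mu^2}2+\log\frac{R(y)}{\sqrt{2\pi}} .
\]
The identity $R'(y)=yR(y)-1$ shows that $1/R(y)-y=-(\log R)'(y)$ is decreasing. Its value at zero is $\sqrt{2/\pi}$, so $\sqrt{2\pi}/R(y)\le2+\sqrt{2\pi}\,y$.
\end{proof}

\subsection{Completing the characterization and maximality}\label{app:complete}

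\begin{lemma}[Bernoulli reduction]\label{lem:reduction}
If a mechanism is not $\mu$-GDP, where $\mu>0$, then there are a neighboring pair and $\tau\ge0$ such that $\overline D_\eta(P\|Q)>\Delta_\mu(\tau,\eta)$ for every $\eta\ge1/2$.
\end{lemma}

\begin{proof}
Some neighboring pair and test have $0<p<q<1$ and $\Phi^{-1}(q)-\Phi^{-1}(p)>\mu$. Let $\tau$ be the midpoint of $\Phi^{-1}(p)$ and $\Phi^{-1}(q)$. Exchanging the datasets and replacing $\phi$ by $1-\phi$ sends $(p,q)$ to $(1-q,1-p)$. This preserves the violation and changes the sign of $\tau$, so we may assume $\tau\ge0$. Now $p<p_\tau<q_\tau<q$, and Lemma~\ref{lem:logodds} gives $d_\eta(p\|q)>\Delta_\mu(\tau,\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
If the mechanism is not $\mu$-GDP, apply Lemma~\ref{lem:reduction} at $\eta=\eta(\tau)$. This gives $\overline D_\eta(P\|Q)>\Delta_\mu(\tau,\eta)=E_\mu(\eta)$.

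Conversely, suppose that it is $\mu$-GDP and consider a test with type I error $p$ and power $q$. If $p=q$, its divergence is zero. Otherwise we may assume $p<q$, since $1-\phi$ has the same divergence as $\phi$. The GDP inequality then excludes $p=0$ and $q=1$. Choose $\tau$ with $p_\tau=p$. Then $q\le q_\tau$, and Lemma~\ref{lem:logodds} gives $d_\eta(p\|q)\le\Delta_\mu(\tau,\eta)\le E_\mu(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
\textit{Sufficiency.} Suppose that the mechanism is not $\mu$-GDP, and take $\tau$ from Lemma~\ref{lem:reduction}. If $\tau\le\bar\tau$, then \eqref{eq:taubar} gives $D_{\eta_0}(P\|Q)>r_{\eta_0}(t)$, contrary to (a). If $\tau>\bar\tau$, then $\eta=\eta(\tau)>\eta_1$ and $D_\eta(P\|Q)>E_\mu(\eta)$, contrary to (b).

\textit{Maximality.} Let $c>0$ be the added constant. We first choose $\tau^\circ$ so that both divergences $\Delta_\mu(\pm\tau^\circ,\eta)$ satisfy all the relaxed bounds strictly.

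If (b) is relaxed on an interval $I$, take $\eta^\circ$ in its interior and put $\tau^\circ=\tau(\eta^\circ)>\bar\tau$. Both $\pm\tau^\circ$ lie outside $[0,\bar\tau]$, so (a) holds strictly. By uniqueness of the maximizing threshold, $\Delta_\mu(\pm\tau^\circ,\eta)<E_\mu(\eta)$ for all $\eta\ne\eta^\circ$. On $I$, the relaxed bound holds with margin at least $c$.

If $\eta_0>1/2$ and (a) is relaxed, put $\tau^\circ=0$ and $I=\varnothing$. The relaxed bound (a) holds with margin $c$. Condition (b) holds strictly because $\tau(\eta)\ge\bar\tau>0$ for $\eta\ge\eta_1$.

In either case, consider the pair $\Bern(\Phi(\tau^\circ-\mu'/2))$, $\Bern(\Phi(\tau^\circ+\mu'/2))$ with $\mu<\mu'\le\mu+1$. It is not $\mu$-GDP. Its likelihood ratios are bounded uniformly in $\mu'$, so its divergences $\Delta_{\mu'}(\pm\tau^\circ,\eta)$ are bounded uniformly in $\mu'$ and $\eta$. Since $E_\mu(\eta)\to\infty$ by \eqref{eq:Ebounds}, there is $\Lambda>\eta_1$, independent of $\mu'$, such that (b) holds for $\eta\ge\Lambda$.

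At $\mu'=\mu$, the margin in (b) is bounded away from zero on the compact set $[\eta_1,\Lambda]\setminus\operatorname{int}I$, and it is at least $c$ on $I$. The margin in (a) is positive. By uniform continuity, all the relaxed bounds still hold when $\mu'>\mu$ is close enough to $\mu$.
\end{proof}

\section{Proof of the shape of the maximal profile}\label{app:shape}

Define
\[
f(s)=\frac{h'(s)}s=\frac{\tanh(s/2)}{2s},\qquad\lambda(s)=\frac1{f(s)},\qquad\kappa(s)=h'(s)\lambda'(s)=1-\frac s{\sinh s},
\]
with $f(0)=1/4$ and $\kappa(0)=0$. The last equality uses $h''/h'=1/\sinh s$. These functions are smooth and even. Since $\kappa(s)>0$, we have $\lambda'(s)>0$ and $f'(s)<0$ for $s>0$. The function $f$ is the Kearns--Saul variance proxy of $\Bern(\sigma(s))$ \cite{ks}.

We use the following result of Chen, Pandey and Awan, stated there with $w=\sqrt{2f}$.

\begin{lemma}[{Gaussian derivative comparison, \cite[Lemma~17]{cpa}}]\label{lem:cpa}
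The even function $g'/\sqrt f$ is nonincreasing on $[0,\infty)$.
\end{lemma}

\subsection{Monotone ratios}

We use two standard rules; see \cite{avv}.

The first is the monotone form of l'H\^opital's rule. Let $N,V$ be continuously differentiable on $[0,\infty)$ with $N(m)=V(m)=0$, and suppose that $V'(s)$ has the sign of $s-m$ for $s>0$. If $N'=\Omega V'$ with $\Omega$ continuous and strictly monotone on $[0,\infty)$, then $N/V$, given the value $\Omega(m)$ at $m$, is continuous and strictly monotone in the same direction. Indeed, $N(s)/V(s)$ is the average of $\Omega$ between $m$ and $s$ with weight $|V'|$.

The second concerns entire power series $\sum_{n\ge1}a_ns^{2n+1}$ and $\sum_{n\ge1}b_ns^{2n+1}$ with $b_n>0$. If $a_n/b_n$ is strictly monotone, then the ratio of the series is strictly monotone in the same direction on $(0,\infty)$.

\begin{lemma}\label{lem:ratios}
On $(0,\infty)$, the ratio $\kappa/h$ is strictly decreasing and $\kappa/(h')^2$ is strictly increasing. Their limits at zero are $4/3$ and $8/3$.
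\end{lemma}

\begin{proof}
Let $A(s)=s\cosh s-\sinh s$, $B(s)=(\cosh s-1)\sinh s$, and $C(s)=(\cosh s+1)A(s)$. Since $\kappa'=A/\sinh^2s$ and $((h')^2)'=2(h')^2/\sinh s$,
\[
\frac{\kappa'}{h'}=\frac{2A}B,\qquad\frac{\kappa'}{((h')^2)'}=\frac{2C}B .
\]
The functions $A,B,C$ are odd and have no linear term. For $n\ge1$, their coefficients of $s^{2n+1}/(2n+1)!$ are
\[
A_n=2n,\qquad B_n=4^n-1,\qquad C_n=(n-\tfrac12)4^n+2n .
\]
The sequence $A_n/B_n$ is strictly decreasing, because $A_{n+1}\le2A_n$ and $B_{n+1}>4B_n$. The sequence
\[
\frac{C_n}{B_n}=n-\frac12+\frac{3n-1/2}{4^n-1}
\]
is strictly increasing, because the last fraction lies in $(0,1)$. The two rules, with $m=0$, give the monotonicity. The limits are $2A_1/B_1$ and $2C_1/B_1$.
\end{proof}

\begin{lemma}\label{lem:Pi}
For $m\ge0$, define the even functions
\begin{align*}
U(s)&=f(m)(s^2+m^2)-sh'(s)-h'(m)^2\lambda(s),\\
V(s)&=f(m)(s^2-m^2)-2\bigl(h(s)-h(m)\bigr).
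\end{align*}
Then $V(s)>0$ for $|s|\ne m$, and $U/V$ extends to a positive, continuous, strictly decreasing function $\Pi$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Both functions vanish at $m$. Using $h'(s)=sf(s)$ and $h'(s)-sh''(s)=h'(s)^2\lambda'(s)$, we obtain
\[
V'(s)=2f(m)h'(s)\bigl(\lambda(s)-\lambda(m)\bigr),\qquad(U-V)'(s)=\bigl(h'(s)^2-h'(m)^2\bigr)\lambda'(s).
\]
Thus $V'(s)$ has the sign of $s-m$ for $s>0$, which gives the positivity of $V$. By l'H\^opital's rule in the form above, it suffices to show that $\Omega=(U-V)'/V'$ extends to a positive, continuous, strictly decreasing function on $[0,\infty)$.

Let $L(y)=\int_0^1e^{-\theta y}\,d\theta=(1-e^{-y})/y$, which is log-convex on $\mathbb R$ by H\"older's inequality. The identity $(h')^2=(1-e^{-2h})/4$ gives $(h')^2=hL(2h)/2$ and
\[
h'(s)^2-h'(m)^2=\tfrac12e^{-2h(m)}\bigl(h(s)-h(m)\bigr)L\bigl(2h(s)-2h(m)\bigr).
\]
Since $\lambda'/h'=\kappa/(h')^2$, it follows that
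\begin{equation}\label{eq:factors}
2f(m)e^{2h(m)}\,\Omega(s)=\frac{L(2h(s)-2h(m))}{L(2h(s))}\cdot\frac{h(s)-h(m)}{\lambda(s)-\lambda(m)}\cdot\frac{\kappa(s)}{h(s)} .
\end{equation}
Each factor extends to a positive continuous function on $[0,\infty)$.

The first factor is nonincreasing, because $h$ is increasing, $h(m)\ge0$, and $(\log L)'$ is nondecreasing. For the second, Lemma~\ref{lem:ratios} shows that $d\lambda/dh=\kappa/(h')^2$ is increasing. Hence $\lambda$ is an increasing convex function of $h$, and the reciprocal of its chord slope is nonincreasing. The third factor is strictly decreasing by Lemma~\ref{lem:ratios}. Therefore the product \eqref{eq:factors} is strictly decreasing.
\end{proof}

\subsection{Comparing the two derivatives}

The next lemma links the quantities in \eqref{eq:Kuv} with those in \eqref{eq:Keta}.

\begin{lemma}[Divided difference comparison]\label{lem:comparison}
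Let $z\in\mathbb R$ and $v>|u|$. Then
\[
\frac{h'[z,v]}{\sqrt{f(v)}}\le\frac{h'[z,u]}{\sqrt{f(u)}}\quad\implies\quad h[z,z,v]<h[z,z,u].
\]
\end{lemma}

\begin{proof}
Take $m=|z|$ in Lemma~\ref{lem:Pi}, and define
\[
X(s)=f(z)-2h[z,z,s],\qquad Y(s)=f(z)-\frac{h'[z,s]^2}{f(s)} .
\]
Since $h'(z)=zf(z)$, expansion gives
\begin{align*}
(s-z)^2X(s)&=f(z)(s-z)^2-2\bigl(h(s)-h(z)-zf(z)(s-z)\bigr)=V(s),\\
(s-z)^2Y(s)&=f(z)(s-z)^2-\bigl(sf(s)-zf(z)\bigr)^2/f(s)=U(s).
\end{align*}
By continuity, $X(s)\ge0$ and $Y(s)=\Pi(|s|)X(s)$ for all real $s$. We have $X(s)>0$ when $|s|\ne m$. If $z\ne0$, we also have $X(z)=f(z)-h''(z)=-zf'(z)>0$. So $X$ can vanish only at $s=-z$.

Suppose that the conclusion fails, which means $X(v)\le X(u)$. Then $X(u)>0$, since $X$ cannot vanish at both $u$ and $v$. Lemma~\ref{lem:Pi} now gives
\[
Y(v)=\Pi(v)X(v)\le\Pi(v)X(u)<\Pi(|u|)X(u)=Y(u).
\]
On the other hand, both sides of the assumed inequality are positive, and squaring it gives $Y(v)\ge Y(u)$. This is a contradiction.
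\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
The bounds \eqref{eq:Ebounds} were proved in Appendix~\ref{app:threshold}, and they give the limit. For monotonicity, let $u$ and $v$ be the log-odds of $p_\tau$ and $q_\tau$. Then $g(u)=\tau-\mu/2$ and $g(v)=\tau+\mu/2$, so \eqref{eq:Kuv} gives
\[
\partial_\tau\frac{\Delta_\mu(\tau,\eta)}\eta=(v-u)\Bigl(\frac{h'[z,v]}{g'(v)}-\frac{h'[z,u]}{g'(u)}\Bigr).
\]
Fix $\eta>1/2$ and set $\tau=\tau(\eta)>0$. This derivative vanishes, and $v>|u|$ because $g$ is odd and increasing. By Lemma~\ref{lem:cpa},
\[
\frac{h'[z,v]}{h'[z,u]}=\frac{g'(v)}{g'(u)}\le\frac{\sqrt{f(v)}}{\sqrt{f(u)}} .
\]
The chain rule, \eqref{eq:Keta}, and Lemma~\ref{lem:comparison} therefore give
\[
\frac d{d\eta}\frac{E_\mu(\eta)}\eta=(v-u)^2\bigl(h[z,z,u]-h[z,z,v]\bigr)>0 .
\]
Continuity at $\eta=1/2$ completes the proof.
\end{proof}

\section{Proofs of the conversions and group privacy}\label{app:conv}

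\begin{proof}[Proof of Corollary~\ref{cor:relax}]
Since $\tau(1)>0$, we have $E_\mu(1)>\Delta_\mu(0,1)=r_1(t_\rho)=\rho$. Theorem~\ref{thm:shape} then gives $E_\mu(\eta)>\rho\eta$ for $\eta\ge1$. With \eqref{eq:Ebounds}, this shows that the right side of \eqref{eq:explicit} is at most $E_\mu(\eta)$. Sufficiency of \eqref{eq:relaxed} is Theorem~\ref{thm:max} with $\eta_0=1$ and $t=t_\rho$.

For $\tau>\bar\tau$, the pair $\Bern(p_\tau)$, $\Bern(q_\tau)$ satisfies \eqref{eq:relaxed} in both directions, by \eqref{eq:taubar} and the definition of $E_\mu$. Its smallest zCDP parameter lies between $E_\mu(\eta(\tau))/\eta(\tau)$ and $\mu^2/2$, so it tends to $\mu^2/2$ as $\tau\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
The number $t_\eps$ is finite because $\eps$ is finite somewhere. Let $t>t_\eps$ and $\mu=2g(t)$. There is an order $\eta_0$ with $\eps(\eta_0)<r_{\eta_0}(t)\le E_\mu(\eta_0)$. For $\eta\ge\eta_0$, Theorem~\ref{thm:shape} gives
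\[
\frac{\eps(\eta)}\eta\le\frac{\eps(\eta_0)}{\eta_0}<\frac{E_\mu(\eta_0)}{\eta_0}\le\frac{E_\mu(\eta)}\eta .
\]
By Theorem~\ref{thm:max}, every $\eps$-RDP mechanism is $2g(t)$-GDP. Letting $t\downarrow t_\eps$ proves the conversion. Finally, $r_\eta(t_\eps)\le\eps(\eta)$ for all $\eta$, so $\mathrm{RR}_{t_\eps}$ is $\eps$-RDP, and it admits no GDP parameter below $2g(t_\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
For $t>0$, equation \eqref{eq:rr} gives
\[
r_\eta(t)=2t\int_0^1h'\bigl(t+2\theta(\eta-1)t\bigr)\,d\theta .
\]
The argument of $h'$ is nonnegative for $\eta\ge1/2$, and $h'$ is strictly concave on $[0,\infty)$ and increases to $1/2$. Hence $r_\eta(t)$ is strictly concave in $\eta$ and increases to $t$.

\textit{Affine profiles.} The formula is Theorem~\ref{thm:star}. For $\rho=0$, the limit just noted gives $t_\eps=\xi$. In general, let $t=t_{\xi+\rho}$. The order $\eta=1$ gives $t_\eps\le t$, with equality exactly when $r_\eta(t)\le\xi+\rho\eta$ for all $\eta\ge1$. The two sides agree at $\eta=1$, so by concavity this holds exactly when
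\[
\rho\ge\partial_\eta r_\eta(t)\big|_{\eta=1}=2t^2h''(t)=(\xi+\rho)\frac t{\sinh t}.
\]

\textit{Linear profiles.} Let $t>0$ solve $4h(t)=\rho$. At $\eta=1/2$, the function $r_\eta(t)$ has value $2h(t)$ and derivative $4h(t)$ in $\eta$, so its tangent line is $\rho\eta$. Concavity gives $t_\eps=t$. Strict concavity gives $r_1(t)<\rho$, and hence $t<t_\rho$. Since $\cosh^2(t/2)=e^{\rho/2}$ and $\sigma(t)=(1+\tanh(t/2))/2$, the formula for $\mu=\widetilde\mu(\rho)$ follows.

For the bounds, we use P\'olya's comparison of a square with a disc \cite{polya}. We have
\begin{equation}\label{eq:square}
e^{-\rho/2}=1-\bigl(2\Phi(\mu/2)-1\bigr)^2,
\end{equation}
which is the probability that a standard planar Gaussian falls outside the centered square of side $\mu$. The inscribed disc has smaller Gaussian measure than the square, and the centered disc of equal area has larger measure. Thus $e^{-\mu^2/(2\pi)}<e^{-\rho/2}<e^{-\mu^2/8}$, which gives $\pi\rho<\mu^2<4\rho$. The negative logarithm of the right side of \eqref{eq:square} is asymptotic to $\mu^2/(2\pi)$ as $\mu\to0$ and to $\mu^2/8$ as $\mu\to\infty$. Both constants are therefore optimal.
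\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The interval with midpoint $\tau$ and length $\mu>0$ is admissible exactly when $\Delta_\mu(\pm\tau,\eta)\le\eps(\eta)$ for both signs and all $\eta$. Hence $\gamma_\eps$ is even and $\gamma_\eps(0)=\mu^*(\eps)$. By Lemma~\ref{lem:logodds}, subintervals and limits of admissible intervals are admissible. By Theorem~\ref{thm:star}, admissible intervals have length at most $\mu^*(\eps)$. The admissible lengths at midpoint $\tau$ therefore form the closed interval $[0,\gamma_\eps(\tau)]$.

Fix $\mu>0$ and $\tau_1<\tau_2$ with $\tau_2\ge0$. We claim that, for any order $\eta_0$,
\begin{equation}\label{eq:propagate}
\Delta_\mu(\tau_1,\eta_0)\ge\eps(\eta_0)\quad\implies\quad\Delta_\mu(\tau_2,\eta)>\eps(\eta)\ \text{ for some }\eta .
\end{equation}
If $\tau_2\le\tau(\eta_0)$, take $\eta=\eta_0$ and use Proposition~\ref{prop:threshold}. Otherwise take $\eta=\eta(\tau_2)>\eta_0$. Theorem~\ref{thm:shape} gives
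\[
\Delta_\mu(\tau_2,\eta)=E_\mu(\eta)>\frac\eta{\eta_0}E_\mu(\eta_0)\ge\frac\eta{\eta_0}\eps(\eta_0)\ge\eps(\eta),
\]
which proves the claim.

If $0\le\tau<\tau_2$ and $\mu>\gamma_\eps(\tau)$, then the hypothesis of \eqref{eq:propagate} holds at some order with $\tau_1=\tau$ or $\tau_1=-\tau$. Thus $\mu>\gamma_\eps(\tau_2)$, so $\gamma_\eps$ is nonincreasing on $[0,\infty)$. For zCDP, applying \eqref{eq:propagate} with $\mu=\muz(\rho)$, $\tau_1=0$, and $\eta_0=1$ gives the strict inequality.

It remains to find the limit. Since $\eps(\eta)\ge\rho_\infty\eta$ and $\Delta_\mu(\tau,\eta)\le\eta\mu^2/2$, every interval of length $\sqrt{2\rho_\infty}$ is admissible. If $\mu>\sqrt{2\rho_\infty}$, then Theorem~\ref{thm:shape} gives $E_\mu(\eta)>\eps(\eta)$ for large $\eta$, and hence $\gamma_\eps(\tau(\eta))<\mu$. Monotonicity completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:group}]
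Put $\delta=\sqrt{2\rho}$, and let $H(\theta)$ be the largest $\theta'$ such that $[\theta,\theta']$ is admissible. The preceding proof shows that it exists and that $H(\theta)\ge\theta+\delta$. The map $H$ is nondecreasing. Indeed, let $\theta\le\theta_1$. Either $H(\theta)<\theta_1\le H(\theta_1)$, or $[\theta_1,H(\theta)]$ is a subinterval of an admissible interval and again $H(\theta)\le H(\theta_1)$.

Consider a chain $x_0\sim\dots\sim x_k$ and a test $\phi$, and let $p_i=\EE_{M(x_i)}\phi$. Under zCDP, the distributions $M(x_i)$ are mutually absolutely continuous. So either all $p_i$ equal $0$, all equal $1$, or all lie in $(0,1)$, and only the last case needs an argument. Put $\theta_i=\Phi^{-1}(p_i)$. Data processing gives $\theta_i\le H(\theta_{i-1})$. Hence $\theta_k\le y_k$, where $y_0=\theta_0$ and $y_i=H(y_{i-1})$.

Let $m_i$ be the midpoint of the admissible interval $[y_{i-1},y_i]$. These intervals have length at least $\delta$, so $m_{i+1}-m_i\ge\delta$. Any $j+1$ of the midpoints therefore span a distance of at least $j\delta$, and the $(j+1)$st smallest of the numbers $|m_i|$ is at least $j\delta/2$. By Theorem~\ref{thm:local},
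\[
\theta_k-\theta_0\le\sum_{i=1}^k(y_i-y_{i-1})\le\sum_{i=1}^k\gamma_\eps(m_i)\le\sum_{j=0}^{k-1}\gamma_\eps(j\delta/2)=\mu_k .
\]
The same theorem shows that the first term of $\mu_k$ equals $\muz(\rho)$, that every later term is strictly smaller, and that the terms converge to $\delta$. This gives both assertions about $\mu_k$. Finally, the mechanism $M(i)=N(i\delta,1)$ on the path $0\sim1\sim\dots\sim k$ is $\rho$-zCDP, and its endpoints require the parameter $k\delta$.
\end{proof}

\end{document}
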